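# The ridgelet optimum of a shallow neural network from a single integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonoda et al. (2018) showed that the regularized square risk of a shallow network in integral representation is minimized by a ridgelet transform of the target. We give a short proof of their theorem. One application of the Riesz representation theorem, in the space of ridgelet functions, produces the optimal ridgelet function. Its existence, its integral equation and its optimality correspond to three orders of integration in one fourfold integral. The proof uses no adjoint, inverse or square root of an operator, no spectral theorem and no vector-valued integration.

## 1 Introduction

Backpropagation (BP) training of a shallow network is a non-convex problem in the hidden parameters. It becomes quadratic when the finite sum of hidden units is replaced by an integral $S[\gamma]$ against a coefficient function $\gamma$. The main theorem of Sonoda et al. (2018, Theorem 4.7) describes the solution. The unique minimizer is a ridgelet transform $R_{\rho^*}[f]$ of the target $f$, and the ridgelet function $\rho^*$ solves an integral equation that does not involve $f$.

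The original proof starts from the Tikhonov formula $(\beta+S^*S)^{-1}S^*f$, derived with an operator square root. It then identifies $S^*$ and $S^*S$ as integral operators, applies the inverse to the activation separately at each input, and moves the inverse through the integral over inputs. Textbook treatments avoid the square root by using the Lax–Milgram lemma, or diagonalize $S$ by the spectral theorem (Engl et al., 1996; Kirsch, 2011; Kaarnioja, 2023). In each case the problem is first solved for operators, and a kernel is recovered afterwards.

In this study, the kernel is the unknown from the start. We define $\rho^*$ by one identity,

$$\beta\langle\rho^*,\tau\rangle+Q(\rho^*,\tau)=\langle\phi,\tau\rangle\qquad\text{for all kernels }\tau,$$

where $\phi$ is the activation kernel and $Q$ is an explicit fourfold integral. For general $\tau$, this is the integral equation. For $\tau=f\otimes\overline\gamma$, it says that $R_{\rho^*}[f]$ is optimal. There is no recovery step.

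## 2 Preliminaries

We fix the notation and recall the objects that appear in the theorem.

### 2.1 Mathematical Notation

The letters $x,y$ denote inputs in $\mathbb R^m$, and $z,w$ denote hidden parameters $(a,b)\in\mathbb R^m\times\mathbb R$. Norms and inner products are those of the $L^2$ space containing their arguments, and inner products are linear in the first argument. We write $\rho_x:=\rho(x,\cdot)$ and $(f\otimes\overline\gamma)(x,z):=f(x)\overline{\gamma(z)}$.

### 2.2 Problem Settings

**Activation.** Let $\mu$ be a Borel probability measure on $\mathbb R^m$, let $\lambda$ be a finite Borel measure on $\mathbb R^m\times\mathbb R$, and let $\sigma:\mathbb R\to\mathbb C$ be Borel. Put

$$\phi(x,z):=\sigma_x(z):=\sigma(a\cdot x-b),\qquad \mathcal H:=L^2(\mu\otimes\lambda).$$

We assume only that

$$M:=\iint|\phi|^2\,d\mu\,d\lambda<\infty. \tag{1}$$

This holds for every bounded $\sigma$. It also holds for ReLU when $\mu$ and $\lambda$ have finite second moments. Appendix B.3 shows that (1) loses no case of the original theorem.

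**Operators.** The integral representation $S$, the ridgelet transform $R_\rho$ with $\rho\in\mathcal H$, and the operator $T$ are

$$S[\gamma](x):=\int\gamma(z)\phi(x,z)\,d\lambda(z),\qquad R_\rho[f](z):=\int f(x)\overline{\rho(x,z)}\,d\mu(x),$$

$$T[\gamma](z):=\int\gamma(w)K(z,w)\,d\lambda(w),\qquad K(z,w):=\int\phi(y,z)\overline{\phi(y,w)}\,d\mu(y).$$

By Cauchy–Schwarz, $\|K\|\le M$, and an operator with a square integrable kernel maps $L^2$ to $L^2$ with norm at most that of the kernel. Thus all three operators are well defined. On kernels, $T$ acts in the second variable: $(T\rho)(x,z):=T[\rho_x](z)$, so $T\rho\in\mathcal H$.

We conjugate $\rho$ in $R_\rho$, as in the classic ridgelet transform (Murata, 1996; Candès, 1998). This changes nothing for real $\sigma$, and it is needed for complex $\sigma$ (Appendix B.3).

**Cost Function.** For $f\in L^2(\mu)$ and $\beta>0$, the risk of $\gamma\in L^2(\lambda)$ is

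$$L[\gamma]:=\|S[\gamma]-f\|^2+\beta\|\gamma\|^2.$$

**Brief History.** Several ideas used below have earlier sources.

- Using the quadratic part of a functional as an inner product is the symmetric case of the Lax–Milgram argument. Expanding the risk around a solution of the normal equation is also standard (Kirsch, 2011).
- Saitoh (2007) represents Tikhonov minimizers in a reproducing kernel Hilbert space through the kernel of such an inner product. See also Nashed and Wahba (1974).
- The closest precedent for our choice of unknown is Chung and Chung (2016), who obtain regularized inverse matrices from a Frobenius-norm problem. Mollenhauer et al. (2022) study normal equations whose unknown is a Hilbert–Schmidt operator.

For networks, Sonoda et al. (2021) determine the limit of the minimizer for periodic activations, and Benko et al. (2026) treat Sobolev penalties by convex analysis. Both obtain the minimizer in the space of coefficient functions.

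### 2.3 Main Problem

We seek one $\rho^*\in\mathcal H$ that solves $(\beta+T)\rho^*_x=\sigma_x$ and for which $R_{\rho^*}[f]$ minimizes $L$ for every $f$.

## 3 Details on a Motivating Example

Take finitely many inputs and hidden units, all with unit weight, and a real activation. Then $\phi$ is the design matrix $\Phi$, a ridgelet function is a matrix $\rho$ of the same shape, $S[\gamma]=\Phi\gamma$, and $R_\rho[f]=\rho^\top f$. The number $\operatorname{tr}(\rho\Phi^\top\Phi\tau^\top)$ can be read in three ways.

1. It is the Frobenius product of $\rho\Phi^\top$ and $\tau\Phi^\top$, so it is nonnegative when $\tau=\rho$.
2. It is the Frobenius product of $T\rho=\rho\Phi^\top\Phi$ and $\tau$.
3. For $\tau=f\gamma^\top$, it is the dot product of the network outputs $\Phi\gamma$ and $\Phi\rho^\top f$.

These readings differ only in the order of summation, so Fubini's theorem carries them over to general measures.

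## 4 Theory

We state one proposition and the main theorem. Their proofs are Appendices B.1 and B.2.

### 4.1 A Fourfold Integral

For $\rho,\tau\in\mathcal H$, define

$$Q(\rho,\tau):=\int\rho(x,w)\,\overline{\phi(y,w)}\,\phi(y,z)\,\overline{\tau(x,z)}\;d\mu(x)\,d\mu(y)\,d\lambda(w)\,d\lambda(z).$$

**Proposition 4.1.** *The integral converges absolutely, and $|Q(\rho,\tau)|\le M\|\rho\|\|\tau\|$. Moreover, for $f\in L^2(\mu)$ and $\gamma\in L^2(\lambda)$,*

$$Q(\rho,\tau)=\iint\langle\rho_x,\sigma_y\rangle\,\overline{\langle\tau_x,\sigma_y\rangle}\,d\mu(x)\,d\mu(y), \tag{2}$$

$$Q(\rho,\tau)=\langle T\rho,\tau\rangle, \tag{3}$$

$$Q(\rho,f\otimes\overline\gamma)=\langle S[\gamma],S[R_\rho[f]]\rangle. \tag{4}$$

### 4.2 Main Result

**Theorem 4.2** (Sonoda et al., 2018, Theorem 4.7). *For each $\beta>0$ there is $\rho^*\in L^2(\mu\otimes\lambda)$ such that, for every $f\in L^2(\mu)$, the function $R_{\rho^*}[f]$ is the unique minimizer of $L$ on $L^2(\lambda)$. Moreover,*

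$$(\beta+T)\rho^*(x,\cdot)=\sigma_x \tag{5}$$

*at every $x$ with $\sigma_x\in L^2(\lambda)$. This includes $\mu$-almost every $x$, and every $x$ when $\sigma$ is bounded.*

The table compares our proof with the original one and with the simplest alternative we know that avoids the spectral theorem. Proposition numbers in it refer to Sonoda et al. (2018).

| Task | Original proof | Textbook route | This proof |
|---|---|---|---|
| Existence | inverse of $\beta+T$ | Lax–Milgram in $L^2(\lambda)$ | Riesz in $\mathcal H$ |
| Relating $S$, $R$ and $T$ | Propositions 4.5, 4.6 | compute $S^*$, then $S^*S$ | one integral |
| Optimality | Proposition A.1, via $\sqrt{\beta+S^*S}$ | expand the square | expand the square |
| Assembling the sections $\rho^*_x$ into an element of $\mathcal H$ | not discussed | $L^2(\mu;L^2(\lambda))\cong\mathcal H$ | not needed |
| Moving $(\beta+T)^{-1}$ through $\int d\mu$ | left as a computation | Bochner integral, or Fubini again | not needed |

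## 5 Conclusion

We have derived the ridgelet description of the global optimum from one variational identity for the ridgelet function. This removes the operator calculus and the passage from a solution operator to its kernel. The ridge form of $\phi$ is never used, so the same proof applies to every square integrable feature map.

## Appendix A. A Fact on Hilbert Spaces

Apart from Cauchy–Schwarz and Fubini–Tonelli, we use only the completeness of $L^2$ and the following theorem (Rudin, 1987, Chapters 3 and 4).

**Riesz representation theorem.** *If $\ell$ is a bounded conjugate-linear functional on a Hilbert space with inner product $(\cdot,\cdot)$, then there is a unique $\rho$ such that $\ell(\tau)=(\rho,\tau)$ for all $\tau$.*

## Appendix B. Proofs

### B.1 Proposition 4.1

*Proof.* Apply Cauchy–Schwarz on the fourfold product space to $\rho(x,w)\phi(y,z)$ and $\tau(x,z)\phi(y,w)$. Their norms are $\sqrt M\|\rho\|$ and $\sqrt M\|\tau\|$, which gives absolute convergence and the bound. We may therefore integrate in any order.

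- Integrating in $w$ and $z$ first gives (2).
- Integrating in $y$ produces $K(z,w)$, and then integrating in $w$ produces $T[\rho_x](z)$. This gives (3).
- For $\tau=f\otimes\overline\gamma$, integrating in $x$ produces $\overline{R_\rho[f](w)}$. The integrals in $w$ and $z$ then produce $\overline{S[R_\rho[f]](y)}$ and $S[\gamma](y)$. This gives (4). ∎

### B.2 Theorem 4.2

*Proof.* **Existence.** By (2) and the bound on $Q$, the form $\beta\langle\rho,\tau\rangle+Q(\rho,\tau)$ is an inner product on $\mathcal H$ whose squared norm lies between $\beta\|\rho\|^2$ and $(\beta+M)\|\rho\|^2$. Thus $\mathcal H$ is complete for it, and $\tau\mapsto\langle\phi,\tau\rangle$ is bounded. The Riesz theorem gives $\rho^*\in\mathcal H$ with

$$\beta\langle\rho^*,\tau\rangle+Q(\rho^*,\tau)=\langle\phi,\tau\rangle\qquad\text{for all }\tau\in\mathcal H. \tag{6}$$

**Optimality.** Put $\gamma^*:=R_{\rho^*}[f]$ and let $\gamma\in L^2(\lambda)$. By (4), the case $\tau=f\otimes\overline\gamma$ of (6) reads

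$$\beta\langle\gamma,\gamma^*\rangle+\langle S[\gamma],S[\gamma^*]\rangle=\langle S[\gamma],f\rangle.$$

So the cross terms in $L[\gamma^*+\gamma]$ cancel, and

$$L[\gamma^*+\gamma]=L[\gamma^*]+\|S[\gamma]\|^2+\beta\|\gamma\|^2.$$

Hence $\gamma^*$ is the unique minimizer.

**Equation.** By (3), identity (6) says that $(\beta+T)\rho^*=\phi$ in $\mathcal H$. This is (5) for all $x$ outside a $\mu$-null set $N$.

For $x_0\in N$ with $\sigma_{x_0}\in L^2(\lambda)$, replace $d\mu(x)$ by the point mass at $x_0$ in $\mathcal H$ and $Q$, keeping $d\mu(y)$. The bound, (2), (3) and the existence step hold verbatim, and give a solution of (5) at $x_0$. Take it as $\rho^*(x_0,\cdot)$. Changes over $N$ affect neither the element $\rho^*\in\mathcal H$ nor $R_{\rho^*}$. ∎

### B.3 Remarks on Theorem 4.2

The proof above does not depend on these remarks.

**Assumption (1) loses nothing.** Sonoda et al. (2018) introduce $\sigma$ as locally integrable and then refer to its boundedness as a simplifying assumption. Their bound on $S$ requires $K\in L^2(\lambda\otimes\lambda)$, and their definition of $R_{\rho^*}$ requires $\rho^*\in\mathcal H$. Under these two requirements, (5) gives

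$$\|\phi\|\le(\beta+\|K\|)\,\|\rho^*\|<\infty.$$

So their conclusion itself implies (1), whether or not $\sigma$ is bounded.

**The complex conjugate.** Their modified transform is printed without the bar on $\rho$. For real $\sigma$, the kernel $\overline{\rho^*}$ also satisfies (6), so $\rho^*$ is real by uniqueness and the two conventions agree. For complex $\sigma$ the bar is necessary. Take $\sigma\equiv i$, $f\equiv1$ and a probability measure $\lambda$. Then (5) forces $\rho^*=i/(1+\beta)$, while the minimizer is $-i/(1+\beta)$.

**The Riesz theorem can be bypassed.** A Neumann series produces $\rho^*$ explicitly. For $\gamma\in L^2(\lambda)$, put $u(y):=\langle\gamma,\sigma_y\rangle$. Then $T[\gamma](z)=\int u(y)\phi(y,z)\,d\mu(y)$, so $\langle T[\gamma],\gamma\rangle=\|u\|^2$ and $\|T[\gamma]\|^2\le M\|u\|^2$. Expanding the square gives $\|(M-T)\gamma\|\le M\|\gamma\|$. Hence, whenever $\sigma_x\in L^2(\lambda)$, the series

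$$\rho^*(x,z)=\sum_{n\ge0}\frac{(M-T)^n[\sigma_x](z)}{(M+\beta)^{n+1}}$$

converges absolutely, both in $L^2(\lambda)$ and for $\lambda$-almost every $z$, with $\|\rho^*_x\|\le\|\sigma_x\|/\beta$. Since $\beta+T=(M+\beta)-(M-T)$, telescoping gives (5). Assign the value $0$ wherever an integral or the series fails to converge absolutely. By Fubini's theorem each term is jointly Borel, and so is the sum. Thus $\rho^*\in\mathcal H$, and (3) gives (6).

**The Lebesgue case.** After their theorem, Sonoda et al. (2018) sketch a formal extension to Lebesgue measures, in which any admissible $\rho$ yields the minimizer $(1+\beta)^{-1}R_\rho[f]$. That remark lies outside the hypotheses of the theorem, and we do not claim it. It would require a restriction on $\rho$, because a strictly convex risk has at most one minimizer, while different admissible functions give different transforms. Sonoda et al. (2021) prove a limit theorem of this kind for periodic activations.
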